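# Finite termination of the delayed weighted gradient method without the exact step length

Claude

*Autonomous unpublished manuscript*

**Abstract**

The delayed weighted gradient method takes a gradient step of exact length and then minimizes the gradient norm on the line joining the result to the previous iterate. Andreani and Raydan proved that it minimizes a strictly convex quadratic in at most $p$ iterations if the Hessian has $p$ distinct eigenvalues. We show that finite termination, in exact arithmetic, does not require the exact step. With any constant step $0<\alpha<2/\lambda_{\max}$, and first weight equal to one, the method terminates from every starting point in at most $2p$ iterations, and in at most $p$ if the spectrum is symmetric about $1/\alpha$. We find the exact count, and show that one inner product per iteration suffices. For suitable constant steps, the bound $2p$ extends to all nonsingular symmetric matrices, and the bound $p$ to nonzero real shifts of skew-symmetric matrices. We then classify the steps that are continuous functions of the exact step and decrease the gradient norm: the number of iterations is bounded in terms of $p$ if and only if the step is exact or constant.

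**Keywords:** Gradient methods, constant step length, finite termination, parallel tangents, Krylov subspace methods.

## 1 Introduction

The delayed weighted gradient method (DWGM) of Oviedo [12] minimizes a strictly convex quadratic by two exact searches per iteration, arranged as in the method of parallel tangents [15]. The first search gives a step length, and the second gives a weight that combines the new point with the previous iterate. Both minimize the gradient norm. Andreani and Raydan [3] proved that DWGM terminates in at most $p$ iterations when the Hessian $A$ has $p$ distinct eigenvalues. Termination was later obtained for a family of merit functions linking DWGM to the conjugate gradient (CG) method [13], and for a preconditioned version [1]. An extension to strongly convex functions appears in [2]. These termination results assume an exact step length and a positive definite matrix.

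The number $p$ cannot be lowered by any choice of steps and weights, so we improve the theorem of [3] through its hypotheses. Our main result, Theorem 9, considers every step that is a continuous function of the exact step and decreases the gradient norm. It says that the number of iterations is bounded in terms of $p$ in precisely two cases. One is the exact step of [3]. The other is a *constant* step, with first weight equal to one.

For a constant step the sharp general bound is $2p$, and the price is at most a factor of two at every accuracy if $0<\alpha\le 4/(3\lambda_{\max})$. In return, an iteration needs only one inner product. Suitable constant steps also give termination from every starting point for nonsingular indefinite and shifted skew-symmetric matrices, where the theorem of [3] fails. For non-quadratic functions we obtain a local quadratic reduction of the gradient within $2p$ iterations, near a nondegenerate minimizer with Lipschitz Hessian.

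Several classical results are close to ours. A constant step with weights computed from spectral bounds gives the Chebyshev semi-iterative method [10]. The step in the three-term form of CG happens to be constant for two-cyclic matrices with a special starting vector [14], and for shifted skew-symmetric matrices [6, 16]. In the latter case Eisenstat [9] proved separate optimality properties of the even and odd iterates. We use the same separation into even and odd polynomials, which is standard for symmetric orthogonal polynomials [4]. Here, however, the symmetric matrix and the starting vector need no special structure, and the DWGM formula finds the optimal weights without spectral information. Conjugate direction methods that terminate without exact line searches are also known [7, 11]. They add correction terms to the recurrence, whereas we add none. To our knowledge, neither termination of DWGM with a constant step nor the classification has been established before.

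Section 2 states the algorithm with a general step and recalls what we need from [3]. Section 3 proves the results for constant steps, then the classification, and finally the local result. Section 4 contains concluding remarks.

## 2 DWGM algorithm with a general step length

Let $A\in\mathbb R^{n\times n}$ be nonsingular, with $p$ distinct eigenvalues, and let $g(x)=Ax-b$. If $A$ is symmetric, $g$ is the gradient of

$$f(x)=\tfrac12x^TAx-b^Tx .$$

We write $\|\cdot\|$ for the 2-norm and SPD for symmetric positive definite. Arithmetic is exact throughout.

**Algorithm 1** DWGM with step lengths $\alpha_k$

___
Require: $x_0\in\mathbb R^n$, $x_{-1}=x_0$, $g_{-1}=g_0=g(x_0)$.

1. $k\leftarrow0$
2. **while** $g_k\ne0$ **do**
3. $\quad w_k=Ag_k$
4. $\quad$ choose $\alpha_k$
5. $\quad y_k=x_k-\alpha_kg_k$
6. $\quad r_k=g_k-\alpha_kw_k$
7. $\quad \beta_k=1$ if $k=0$, and $\beta_k=g_{k-1}^T(g_{k-1}-r_k)/\|g_{k-1}-r_k\|^2$ otherwise
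8. $\quad x_{k+1}=x_{k-1}+\beta_k(y_k-x_{k-1})$
9. $\quad g_{k+1}=g_{k-1}+\beta_k(r_k-g_{k-1})$
10. $\quad k\leftarrow k+1$
11. **end while**
___

We have $g_k=g(x_k)$ and $r_k=g(y_k)$. The algorithm *terminates at iteration* $k$ if $g_k$ is the first zero gradient, and we then set all later gradients to zero. It *breaks down* if $r_k=g_{k-1}$ for some $k\ge1$ before termination. Otherwise, for $k\ge1$, the vector $g_{k+1}$ is the point of least norm on the line through $g_{k-1}$ and $r_k$, so that

$$g_{k+1}^Tg_{k-1}=g_{k+1}^Tr_k=\|g_{k+1}\|^2. \tag{2.1}$$

The *exact step* is $\tau_k=g_k^Tw_k/w_k^Tw_k$. If $A$ is SPD, then $1/\lambda_{\max}\le\tau_k\le1/\lambda_{\min}$ and

$$\|r_k\|^2=\|g_k\|^2-\alpha_k(2\tau_k-\alpha_k)\|w_k\|^2 .$$

Thus the step decreases the gradient norm exactly when $0<\alpha_k<2\tau_k$. If this holds at every iteration, then

$$\|g_{k+1}\|\le\|r_k\|<\|g_k\| \tag{2.2}$$

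before termination, and there is no breakdown.

The choice $\alpha_k=\tau_k$ gives the original DWGM, in which $\beta_0=1$ holds automatically [3, Lemma 1]. We denote its gradients by $\hat g_k$. For SPD $A$ and every $x_0$, equation (3.4) and Theorem 9 of [3] give

$$\hat g_k^TA\hat g_j=0\quad(0\le j<k),\qquad \hat g_p=0. \tag{2.3}$$

(The case $p=n$ is Theorem 6 there.)

For any steps and weights, $g_k=P_k(A)g_0$ with $\deg P_k\le k$ and $P_k(0)=1$. Call an eigenvalue *active* if $g_0$ has a nonzero component in its eigenspace. Termination requires $P_k$ to vanish at all active eigenvalues, which is why the number $p$ in (2.3) cannot be lowered.

## 3 Termination properties of DWGM

We begin with a constant step $\alpha_k=\alpha\ne0$. Put

$$B=I-\alpha A,\qquad C=I-B^2,$$

so that $r_k=Bg_k$. In Lemmas 1 and 2 we assume that $B^T=\pm B$ and that $C$ is nonsingular. Then $B$ is normal, and $C$ is symmetric and commutes with $B$.

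Let $\mathcal Q_k$ be the set of real polynomials $q$ of degree at most $k$ such that $q(-z)=(-1)^kq(z)$ and $q(1)=1$. Define

$$\mathcal M_k=\{q(B)g_0:q\in\mathcal Q_k\},\qquad \mathcal S_k=\operatorname{span}\{B^jg_0:0\le j\le k,\ j\equiv k \bmod 2\},$$

with $\mathcal S_{-1}=\mathcal S_{-2}=\{0\}$. Finally, let

$$\Sigma=\{\pm(1-\alpha\lambda):\lambda\text{ is an active eigenvalue of }A\},\qquad \nu=|\Sigma|\le 2p. \tag{3.1}$$

**Lemma 1.** *The following statements hold.*

(a) *If $\beta_0=1$ and arbitrary weights $\beta_1,\beta_2,\dots$ are used in Step 9, then $g_k\in\mathcal M_k$.*

(b) $\mathcal M_k=B^kg_0+C\mathcal S_{k-2}$.

(c) *If $q$ is a nonzero even or odd polynomial of degree less than $\nu$, then $q(B)g_0\ne0$. Moreover, $0\in\mathcal M_\nu$.*

*Proof.* (a) We have $g_k=q_k(B)g_0$, where $q_0=1$, $q_1=z$ and

$$q_{k+1}=(1-\beta_k)q_{k-1}+\beta_kzq_k. \tag{3.2}$$

By induction, $q_k\in\mathcal Q_k$.

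(b) If $q\in\mathcal Q_k$, then $q-z^k$ vanishes at $1$ and at $-1$. It is therefore $1-z^2$ times a polynomial of degree at most $k-2$ with the parity of $k$. Conversely, adding any such product to $z^k$ gives an element of $\mathcal Q_k$.

(c) Since $B$ is normal, an even or odd polynomial $q$ satisfies $q(B)g_0=0$ if and only if it vanishes on $\Sigma$. This proves the first claim. The set $\Sigma$ is closed under negation and conjugation, and $1\notin\Sigma$ because $C$ is nonsingular. Hence $\prod_{t\in\Sigma}(z-t)/(1-t)$ belongs to $\mathcal Q_\nu$, which proves the second. □

The next orthogonality relation replaces the $A$-orthogonality in (2.3), which a constant step does not preserve.

**Lemma 2.** *Suppose that the form $u^TCv$ is nondegenerate on $\mathcal S_j$ for $0\le j\le\nu-2$. Then, for $0\le k\le\nu$, Algorithm 1 generates $g_k$ without breakdown, the polynomial $q_k$ in (3.2) has degree exactly $k$, and*

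$$g_k\perp C\mathcal S_{k-2}. \tag{3.3}$$

*Proof.* The claims are immediate for $k=0,1$. Assume them up to $k$, where $1\le k<\nu$. By Lemma 1(c), $g_{k-1}$ and $g_k$ are nonzero.

For $u\in\mathcal S_{k-3}$ we have $Bu\in\mathcal S_{k-2}$, and so

$$r_k^TCu=\pm g_k^TCBu=0 .$$

The vector $g_{k-1}$ is also orthogonal to $C\mathcal S_{k-3}$. Hence every point of the line through $g_{k-1}$ and $r_k$ is orthogonal to $C\mathcal S_{k-3}$.

Next, $zq_k-q_{k-1}=(1-z^2)\tilde q$, where $\tilde q$ has degree exactly $k-1$ and the parity of $k-1$. With $v=\tilde q(B)g_0$, it follows that

$$r_k-g_{k-1}=Cv,\qquad \mathcal S_{k-1}=\mathcal S_{k-3}+\operatorname{span}\{v\}.$$

Lemma 1(c) gives $v\neq0$, so there is no breakdown. By (2.1), $g_{k+1}\perp Cv$. Therefore $g_{k+1}\perp C\mathcal S_{k-1}$.

If $\beta_k=0$, then $g_{k+1}=g_{k-1}$ is a nonzero vector of $\mathcal S_{k-1}$ orthogonal to $C\mathcal S_{k-1}$, contrary to nondegeneracy. Thus $\beta_k\ne0$, and $q_{k+1}$ has degree $k+1$. □

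**Theorem 3.** *Let $\alpha_k=\alpha$. Suppose that $B=I-\alpha A$ is symmetric or skew-symmetric, and that $I-B^2$ is positive definite or negative definite. Then, for every $x_0$, Algorithm 1 does not break down and terminates exactly at the iteration $\nu\le2p$ given by (3.1). Moreover,*

$$\|g_k\|=\min_{q\in\mathcal Q_k}\|q(B)g_0\|,\qquad 0\le k\le\nu. \tag{3.4}$$

*In particular, with the same step and $\beta_0=1$, no other sequence of weights gives a smaller gradient norm at any iteration.*

*Proof.* A definite form is nondegenerate on every subspace, so Lemma 2 applies. By Lemma 1(a), (b) and (3.3), $g_k$ lies in the affine space $\mathcal M_k$ and is orthogonal to its direction space. It is therefore the element of least norm in $\mathcal M_k$, which is (3.4). By Lemma 1(c), this element is zero for the first time at $k=\nu$. The last statement follows from Lemma 1(a). □

Formula (3.4) identifies the even gradients with the minimal residuals for the matrix $C=\alpha A(I+B)$, that is, for the two-term Neumann preconditioner of [8]. The odd gradients are the minimal residuals for the same matrix started from $Bg_0$.

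**Corollary 4.** *Let $\alpha_k=\alpha\neq0$.*

(a) *If $A$ is SPD and $0<\alpha<2/\lambda_{\max}$, then Algorithm 1 terminates from every $x_0$ in at most $2p$ iterations. If the spectrum is also symmetric about $1/\alpha$, then $p$ iterations suffice.*

(b) *If $A$ is symmetric and nonsingular, then it terminates from every $x_0$ if and only if $C$ is definite. In that case $2p$ iterations suffice. This holds for every $\alpha>2\|A^{-1}\|$.*

(c) *Let $A$ be symmetric and nonsingular, and fix $x_0$ with $m$ active eigenvalues. For all but finitely many real $\alpha$, it terminates exactly at iteration $2m$.*

(d) *If $A=\mu I+Z$ with $\mu\neq0$ real and $Z^T=-Z$, and if $\alpha=1/\mu$, then it terminates from every $x_0$ in at most $p$ iterations.*

*Proof.* (a) Here $\|B\|<1$, so $C$ is positive definite. Under the symmetry assumption, $\Sigma$ is contained in the spectrum of $B$, so $\nu\le p$.

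(b) Sufficiency is Theorem 3. If $\alpha>2\|A^{-1}\|$, then $|1-\alpha\lambda|>1$ for every eigenvalue $\lambda$, so $C$ is negative definite.

If $C$ is not definite, choose $g_0\ne0$ with $g_0^TCg_0=0$. Then $\|g_1\|=\|g_0\|$ and $g_0-r_1=Cg_0$. If $Cg_0=0$, the algorithm breaks down at $k=1$. Otherwise $\beta_1=0$, $g_2=g_0$ and $r_2=g_1$, and it breaks down at $k=2$.

(c) Outside a finite set of values of $\alpha$, the matrix $C$ is nonsingular and $\nu=2m$. For $0\le k\le2m-2$, consider the determinant of the matrix with entries $(B^ig_0)^TCB^jg_0$, where $0\le i,j\le k$ and $i\equiv j\equiv k \bmod 2$. It is a polynomial in $\alpha$. It is nonzero for large $\alpha$, because $C$ is then negative definite and the vectors involved are independent by Lemma 1(c). Hence Lemma 2 applies for all but finitely many $\alpha$, and we conclude as in Theorem 3.

(d) The matrix $B=-Z/\mu$ is skew-symmetric, and $C=I+B^TB$ is positive definite. The spectrum of $B$ is closed under negation, so $\nu\le p$. □

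Part (c) shows that the bound $2p$ is sharp. Parts (b) and (d) cover matrices for which the conclusion $\hat g_p=0$ of [3] fails. If $A$ is indefinite, there is a nonzero $g_0$ with $g_0^TAg_0=0$, and the exact step is zero.

For (d), take $n=p=2$, $\mu=1$ and $Z\neq0$. Since $A$ has no real eigenvector, a gradient step never annihilates a nonzero gradient. With the exact step, $\hat g_1^TAg_0=0$ and $A+A^T=2I$ give $g_0^TA\hat g_1=2\|\hat g_1\|^2\ne0$. Since $\hat g_2^TA\hat g_1=(1-\beta_1)g_0^TA\hat g_1$, the equality $\hat g_2=0$ would force $\beta_1=1$ and $r_1=0$, which is impossible.

A constant step also simplifies the computation of the weight.

**Lemma 5.** *Let $A$ be symmetric and $\alpha_k=\alpha$. Whenever $k\ge1$ and Step 7 is defined,*

$$\beta_k=\frac{\|g_{k-1}\|^2-\|g_k\|^2}{\|g_{k-1}\|^2-2\|g_k\|^2+\|r_k\|^2},\qquad \|g_{k+1}\|^2=(1-\beta_k)\|g_{k-1}\|^2+\beta_k\|g_k\|^2 .$$

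*Thus, once $\|g_0\|^2$ is known, the only inner product needed at iteration $k$ is $\|r_k\|^2$.*

*Proof.* Since $B$ is symmetric, $g_{k-1}^Tr_k=r_{k-1}^Tg_k$. This equals $\|g_k\|^2$, by (2.1) if $k\ge2$ and by $g_1=r_0$ if $k=1$. Substitute this in Step 7, and in the expansion of $\|g_{k+1}\|^2=g_{k+1}^Tg_{k-1}$ given by Step 9. □

We next compare the constant and exact steps before termination. Let $T_k$ be the Chebyshev polynomial of degree $k$.

**Theorem 6.** *Let $A$ be SPD, $\kappa=\lambda_{\max}/\lambda_{\min}>1$, and $\alpha_k=\alpha\in(0,2/\lambda_{\max})$.*

(a) *We have $\|g_k\|\le\|g_0\|/T_k(1/\|B\|)$. For $\alpha=2/(\lambda_{\min}+\lambda_{\max})$ this gives the classical bound*

$$\|g_k\|\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|g_0\|.$$

(b) *If $\alpha\le4/(3\lambda_{\max})$, then $\|g_{2k}\|\le\|\hat g_k\|$ for every $k$ and every common starting point. The constant $4/3$ cannot be increased.*

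*Proof.* (a) Put $\rho=\|B\|$ and use $q(z)=T_k(z/\rho)/T_k(1/\rho)\in\mathcal Q_k$ in (3.4). For the stated step, $1/\rho=(\kappa+1)/(\kappa-1)$.

(b) Let $m$ be the number of active eigenvalues. Since $\nu\le2m$, we may assume $k<m$. Then $\hat g_0,\dots,\hat g_{k-1}$ are nonzero and $A$-orthogonal, so they span the same space as $g_0,\dots,A^{k-1}g_0$. Write $\hat g_k=P(A)g_0$, with $\deg P\le k$ and $P(0)=1$. By (2.3), $P$ is the $k$-th orthogonal polynomial for the form $g_0^TAP_1(A)P_2(A)g_0$. This form comes from a positive measure on the active eigenvalues, so $P$ has $k$ zeros $\theta_1,\dots,\theta_k$ in $[\lambda_{\min},\lambda_{\max}]$; see [4, Ch. I]. The polynomial

$$q(z)=\prod_{j=1}^k\frac{z^2-(1-\alpha\theta_j)^2}{1-(1-\alpha\theta_j)^2}$$

belongs to $\mathcal Q_{2k}$, and

$$q(1-\alpha\lambda)=P(\lambda)\prod_{j=1}^k\left(1-\frac{\alpha\lambda}{2-\alpha\theta_j}\right).$$

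For every eigenvalue $\lambda$ we have $0<\alpha\lambda/(2-\alpha\theta_j)\le2$. Hence $\|q(B)g_0\|\le\|P(A)g_0\|$, and Theorem 3 gives the inequality.

For sharpness, take $A=\operatorname{diag}(1,1-\delta)$, $g_0=(1,1)^T$ and $4/3<\alpha<2$. Then

$$\|\hat g_1\|=\frac{|\det(g_0,Ag_0)|}{\|Ag_0\|},\qquad \|g_2\|=\frac{|\det(g_0,Cg_0)|}{\|Cg_0\|}.$$

Since $C=\alpha A(2I-\alpha A)$, the ratio $\|g_2\|/\|\hat g_1\|$ tends to $2(\alpha-1)/(2-\alpha)>1$ as $\delta\to0^+$. □

We now turn to the classification. Let $J\subset(0,\infty)$ be an open interval. A *step rule* on $J$ is a continuous function $\varphi$ such that

$$0<\varphi(\tau)<2\tau\qquad(\tau\in J). \tag{3.5}$$

We use $\alpha_k=\varphi(\tau_k)$ for SPD matrices whose eigenvalues have their reciprocals in $J$. Then $\tau_k\in J$, and (2.2) excludes breakdown. Examples are the exact step, relaxed steps $\theta\tau$ with $0<\theta<2$, safeguarded steps $\min\{\tau,a\}$ with $a>0$, and constants $0<\alpha\le2\inf J$.

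We test a rule on $A=\operatorname{diag}(\lambda_0,\lambda_1)$, where $\lambda_0\ne\lambda_1$ and $1/\lambda_0,1/\lambda_1\in J$. Let $e_0,e_1$ be the coordinate vectors and put

$$a_j=\varphi(1/\lambda_j),\qquad d_j=1-a_j\lambda_j,\qquad c_j=1-a_j\lambda_{j+1}.$$

The indices of $\lambda,e,a,c,d$ are read modulo 2. By (3.5), $|d_j|<1$. When $d_0\ne0$, define $u_0=1$, $v_0=c_0/d_0$ and, for $j\ge0$,

$$h_j=\frac{c_jv_j-d_ju_j}{1-d_j^2},\qquad u_{j+1}=u_j-d_jh_j,\qquad v_{j+1}=v_j-d_{j+1}h_j. \tag{3.6}$$

These numbers describe the algorithm when $g_0$ is close to an eigenvector.

**Lemma 7.** *Suppose that $d_0\ne0$, that $h_j\ne0$ for $0\le j<N$, and that one of the following holds:*

(i) $d_1\ne0$;

(ii) *$\varphi(\tau)=\tau$ near $1/\lambda_1$, and for every even $j<N$ we have $u_{j+1}\ne0$ and $\lambda_1v_j\ne\lambda_0u_{j+1}$.*

*Then, for $g_0=e_0+\delta e_1$ and all sufficiently small $\delta>0$, the gradients $g_0,\dots,g_{2N+1}$ are nonzero.*

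*Proof.* Put $\delta_j=(-1)^j\delta$. All limits are taken as $\delta\to0$. We prove by induction on $j\le N$ that

$$g_{2j}=m_j(e_j+\delta_jU_je_{j+1}),\qquad g_{2j+1}=m_j\sigma_j(e_j+\delta_jV_je_{j+1}), \tag{3.7}$$

where $m_j\sigma_j\ne0$ for small $\delta$, and $(U_j,V_j,\sigma_j)\to(u_j,v_j,d_j)$. If the line spanned by $g_k$ tends to that spanned by $e_j$, then $\tau_k\to1/\lambda_j$ and $\alpha_k\to a_j$. Since $g_1=r_0$ and $d_0\ne0$, this proves the case $j=0$.

Assume (3.7) for some $j<N$. Then

$$r_{2j+1}=m_j\sigma_j(De_j+\delta_jEV_je_{j+1}),\qquad D\to d_j,\quad E\to c_j .$$

The difference $r_{2j+1}-g_{2j}$ is orthogonal to $\xi=e_{j+1}+\delta_{j+1}U_{j+1}e_j$, where

$$U_{j+1}=\frac{U_j-\sigma_jEV_j}{1-\sigma_jD}\to\frac{u_j-d_jc_jv_j}{1-d_j^2}=u_{j+1}.$$

In the plane, the point of least norm on a line is the projection of any of its points onto the normal. Hence $g_{2j+2}=m_{j+1}\xi$, with

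$$m_{j+1}=\frac{r_{2j+1}^T\xi}{\|\xi\|^2}=\frac{m_j\sigma_j\delta_j}{\|\xi\|^2}\,\frac{EV_j-DU_j}{1-\sigma_jD}=m_j\sigma_j\delta_j\,(h_j+o(1))\ne0 .$$

It follows that $r_{2j+2}=m_{j+1}\big((d_{j+1}+o(1))e_{j+1}+O(\delta)e_j\big)$, and so

$$g_{2j+1}-r_{2j+2}=m_j\sigma_j\Big((1+O(\delta^2))e_j+\delta_j\big(v_j-d_{j+1}h_j+o(1)\big)e_{j+1}\Big).$$

This vector has a normal $e_{j+1}+\delta_{j+1}V_{j+1}e_j$ with $V_{j+1}\to v_{j+1}$. Projecting $r_{2j+2}$ onto that normal gives the formula for $g_{2j+3}$ in (3.7), with $\sigma_{j+1}\to d_{j+1}$.

It remains to check that $\sigma_{j+1}\ne0$. This is clear if $d_{j+1}\ne0$. Otherwise $j$ is even and (ii) holds. The step at $g_{2j+2}$ is then exact for small $\delta$, so $r_{2j+2}^TAg_{2j+2}=0$ and

$$g_{2j+3}^TAg_{2j+2}=(1-\beta_{2j+2})\,m_j\sigma_jm_{j+1}\delta_j\,(\lambda_1V_j-\lambda_0U_{j+1}).$$

If $g_{2j+3}=0$, condition (ii) forces $\beta_{2j+2}=1$, and hence $r_{2j+2}=0$. Then $g_{2j+2}$ is an eigenvector of $A$, which contradicts $U_{j+1}\ne0$. □

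**Lemma 8.** *The numbers defined by (3.6) satisfy*

$$h_0=\frac{(\lambda_0-\lambda_1)(c_0+d_0)}{\lambda_0d_0(1+d_0)},\qquad (1-d_1^2)h_1=\frac{(a_0-a_1)(\lambda_0-\lambda_1)}{d_0}\left(1-\frac{d_1(c_0+d_0)}{1+d_0}\right), \tag{3.8}$$

*and, for $j\ge0$,*

$$(1-d_j^2)h_{j+2}=(1-c_jd_{j+1})h_j+d_j(a_j-a_{j+1})\lambda_{j+1}h_{j+1}. \tag{3.9}$$

*Proof.* We have $h_0=(c_0^2-d_0^2)/(d_0(1-d_0^2))$, where $c_0-d_0=a_0(\lambda_0-\lambda_1)$ and $1-d_0=a_0\lambda_0$. This gives the first formula. For the second, (3.6) yields

$$(1-d_1^2)h_1=\frac{c_0c_1-d_0d_1}{d_0}-d_1(c_1-d_0)h_0,$$

where $c_0c_1-d_0d_1=(a_0-a_1)(\lambda_0-\lambda_1)$ and $c_1-d_0=(a_0-a_1)\lambda_0$. Finally, substitute

$$u_{j+2}=u_j-d_jh_j-d_{j+1}h_{j+1},\qquad v_{j+2}=v_j-d_{j+1}h_j-d_jh_{j+1}$$

in $(1-d_j^2)h_{j+2}=c_jv_{j+2}-d_ju_{j+2}$, and use $d_{j+1}-c_j=(a_j-a_{j+1})\lambda_{j+1}$. □

We can now prove the main result.

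**Theorem 9.** *Let $\varphi$ be a continuous function on the open interval $J\subset(0,\infty)$, with $0<\varphi(\tau)<2\tau$. Apply Algorithm 1 with $\alpha_k=\varphi(\tau_k)$ to SPD matrices whose eigenvalues have their reciprocals in $J$. The following are equivalent.*

(a) *For every such matrix and every $x_0$, the algorithm terminates in at most $2p$ iterations.*

(b) *There is an $N$ such that, for every such matrix of order two and every $x_0$, it terminates in at most $N$ iterations.*

(c) *Either $\varphi(\tau)=\tau$ on $J$, or $\varphi$ is constant on $J$.*

*In the first case of (c) the number of iterations is at most $p$. In the second it is exactly the number $\nu$ in (3.1).*

*Proof.* Assume (c). For the exact step, use (2.3). If $\varphi\equiv\alpha$, then (3.5) at $\tau=1/\lambda_{\max}$ gives $0<\alpha<2/\lambda_{\max}$, and Theorem 3 applies. This proves (a) and the iteration counts. Clearly (a) implies (b).

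Assume (b). Then no pair $(\lambda_0,\lambda_1)$ satisfies the hypotheses of Lemma 7. We derive (c) in three steps.

*Step 1: either $\varphi$ is constant, or $\varphi(\tau)=\theta\tau$ on some open interval.* Define the finite set

$$\Omega=\{0\}\cup\{d:2id^2=1+d\text{ for some integer }1\le i\le N\},$$

and the relatively closed set $F=\{\tau\in J:1-\varphi(\tau)/\tau\in\Omega\}$. We claim that $\varphi$ is locally constant outside $F$.

Suppose that this fails at $1/\lambda_0\notin F$, and put $d=d_0\notin\Omega$. There is a sequence of values $\lambda_1\to\lambda_0$ with $a_1\ne a_0$. Along it, $a_1\to a_0$ and $c_0,c_1,d_1\to d$. By (3.8), (3.9) and induction on $i$,

$$\frac{h_{2i}}{\lambda_0-\lambda_1}\to\frac{2}{\lambda_0(1+d)},\qquad \frac{(1-d^2)\,h_{2i+1}}{(a_0-a_1)(\lambda_0-\lambda_1)}\to\frac1d-\frac{2(i+1)d}{1+d}.$$

Indeed, for even $j$ the last term of (3.9), divided by $\lambda_0-\lambda_1$, tends to zero. For odd $j$ that term, divided by $(a_0-a_1)(\lambda_0-\lambda_1)$, tends to $-2d/(1+d)$. Both displayed limits are nonzero for $i<N$, because $d\notin\Omega$. Thus Lemma 7(i) applies far enough along the sequence. This contradiction proves the claim.

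If $F$ contains an open interval, then $\varphi(\tau)/\tau$ is continuous and takes finitely many values there, so it is constant on that interval.

Suppose that $F$ contains no open interval. Each point of $F$ has a neighborhood $J'$, an interval, such that $\varphi(\tau)=\theta\tau$ on $F\cap J'$ for a single $\theta>0$. If $F\cap J'$ had two points, there would be a component of $J\setminus F$ between them, with endpoints $\tau'<\tau''$ in $F\cap J'$. As $\varphi$ is constant on that component, continuity would give $\theta\tau'=\theta\tau''$, which is impossible. So the points of $F$ are isolated. By continuity, $\varphi$ is locally constant on all of $J$, and hence constant.

*Step 2: if $\varphi(\tau)=\theta\tau$ on an open interval, then $\theta=1$.* Suppose that $d=1-\theta\ne0$. Take $1/\lambda_0$ and $1/\lambda_1$ in that interval and put $s=\lambda_1/\lambda_0$. Then $d_0=d_1=d$, $c_0=1-\theta s$ and $c_1=1-\theta/s$, so every $h_j$ is a rational function of $s$. For even $j$, (3.9) becomes

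$$(1+d)h_{j+2}=(1+ds)h_j+d(s-1)h_{j+1},$$

and for odd $j$ the same formula holds with $1/s$ in place of $s$. These are identities between rational functions, so we may let $s\to\infty$. By (3.8) and induction,

$$h_0\sim\frac{\theta s^2}{d(1+d)},\qquad h_{2i+1}\sim-\frac{d}{1+d}\,h_{2i},\qquad h_{2i+2}\sim\frac{ds}{(1+d)^2}\,h_{2i}.$$

Hence no $h_j$ vanishes identically. We can therefore choose $s\ne1$, as close to $1$ as needed, with $h_0,\dots,h_{N-1}\ne0$. Lemma 7(i) gives a contradiction.

*Step 3: if $\varphi(\tau)=\tau$ on an open interval $J'$, then $\varphi(\tau)=\tau$ on $J$.* Otherwise the set $\{\tau:\varphi(\tau)=\tau\}$ has a boundary point $1/\lambda_*$ in $J$. Let $\lambda_0\to\lambda_*$ through values with $d_0\ne0$, so that $d_0\to0$ and $a_0\to1/\lambda_*$. Fix $\lambda_1$ with $1/\lambda_1\in J'$ such that $\gamma=1-\lambda_1/\lambda_*$ satisfies $\gamma\ne0$ and $i\gamma^2\ne1$ for $1\le i\le N$. Then

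$$d_1=0,\qquad c_0\to\gamma,\qquad c_1\to\gamma':=1-\lambda_*/\lambda_1\ne0 .$$

For even $j$, (3.6) gives

$$u_{j+2}=u_{j+1}=\frac{u_j-d_0c_0v_j}{1-d_0^2},\qquad v_{j+1}=v_j,\qquad v_{j+2}=(1-d_0c_1)v_j .$$

Since $d_0v_0=c_0$, we obtain $d_0v_j\to\gamma$ for every $j$, and then

$$u_{2i+1}\to1-(i+1)\gamma^2,\qquad d_0h_{2i}\to\gamma^2,\qquad d_0h_{2i+1}\to\gamma\gamma' .$$

Thus $|h_j|$ and $|v_j|$ tend to infinity, while $u_{j+1}$ has a finite nonzero limit for every even $j<N$. Lemma 7(ii) applies far enough along the sequence, a contradiction.

The three steps prove (c). □

In particular, relaxing the exact step by any factor $\theta\in(0,2)$ other than one destroys every bound on the number of iterations, already in two variables. So does capping it at a value inside $J$.

Finally, a constant step lets Algorithm 1 run on a non-quadratic function without Hessian products or line searches. We keep Steps 5, 7 and 8, and set $g_k=\nabla f(x_k)$ and $r_k=\nabla f(y_k)$. The proof below compares this iteration with its quadratic model, as Cohen [5] did to prove $n$-step quadratic convergence of restarted CG.

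**Corollary 10.** *Let $\nabla f(x_*)=0$, let $\nabla^2f$ be Lipschitz near $x_*$, and let $A=\nabla^2f(x_*)$ be SPD with $p$ distinct eigenvalues. Fix $0<\alpha<2/\lambda_{\max}(A)$. There is a constant $K$ such that, for every $x_0$ sufficiently close to $x_*$, there is a $k\le2p$ for which $x_0,\dots,x_k$ are well defined and*

$$\|\nabla f(x_k)\|\le K\|\nabla f(x_0)\|^2 .$$

*Proof.* We have $\nabla f(x)=A(x-x_*)+O(\|x-x_*\|^2)$. Put $\delta=\|g_0\|$, which we may assume positive, and $\rho=\|B\|<1$. Let $\bar g_k,\bar r_k$ be generated by Algorithm 1 for $A$ from $\bar g_0=g_0$. By Theorem 3, $\bar g_\nu=0$ for some $\nu\le2p$. With constants independent of $x_0$, consider the statement

$$x_j-x_*=O(\delta),\qquad g_j=\bar g_j+O(\delta^2)\qquad(0\le j\le k). \tag{3.10}$$

It implies $y_k-x_*=O(\delta)$ and $r_k=Bg_k+O(\delta^2)=\bar r_k+O(\delta^2)$. It holds for $k=0$, and hence for $k=1$.

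Assume (3.10) for some $1\le k<\nu$. Let $\eta=O(\delta^2)$ bound both $\|g_{k-1}-\bar g_{k-1}\|$ and $\|r_k-\bar r_k\|$. If $\|\bar g_{k-1}\|\le4\eta/(1-\rho)$, then $g_{k-1}=O(\delta^2)$ and we are done. Otherwise, since $\|\bar r_k\|\le\rho\|\bar g_{k-1}\|$, every pair $(u,v)$ on the segment from $(\bar g_{k-1},\bar r_k)$ to $(g_{k-1},r_k)$ satisfies

$$\|u-v\|\ge\tfrac12(1-\rho)\|\bar g_{k-1}\|>0,\qquad \|u\|\le2\|\bar g_{k-1}\| .$$

Thus $\|u\|/\|u-v\|\le4/(1-\rho)$ on the segment. This bounds $|\beta_k|$, and it bounds the derivative there of

$$G(u,v)=u-\frac{u^T(u-v)}{\|u-v\|^2}(u-v).$$

Consequently $x_{k+1}-x_*=O(\delta)$, and

$$g_{k+1}=G(g_{k-1},r_k)+O(\delta^2)=G(\bar g_{k-1},\bar r_k)+O(\delta^2)=\bar g_{k+1}+O(\delta^2).$$

The induction has at most $2p$ steps. If it reaches $k=\nu$, then $g_\nu=O(\delta^2)$. □

## 4 Conclusions and perspectives

The termination theorem of [3] is one of exactly two cases. Among continuous functions of the exact step that decrease the gradient norm, only the exact step and the constants bound the number of DWGM iterations in terms of the number of distinct eigenvalues. For the constant steps of Theorem 3, the weights chosen one at a time are optimal over the whole run. Such steps can require $2p$ iterations instead of $p$, but they also cover matrices for which the exact-step theorem fails.

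The results for SPD matrices do not depend on using the Euclidean inner product. Let $W$ be SPD and commute with $A$. Using $u^TWv$ in $\tau_k$ and in Step 7 amounts to running Algorithm 1 on the vectors $W^{1/2}g_k$. Theorems 6 and 9 therefore hold, in the corresponding norm, for the family of [13], where $W$ is a nonnegative combination of $A^{-1}$ and $I$.

We have not analyzed rounding errors, and the formulas of Lemma 5 may suffer from cancellation when $\alpha$ is small. The classification does not cover steps that depend on the iteration number, on earlier iterations, or on quantities other than $\tau_k$. It would be of interest to know which of those rules terminate.
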